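\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Amortized Iteration Bounds for the\\ Update-and-Stabilize Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Update-and-Stabilize framework of Fujishige, Kitahara, and V\'egh minimizes $\|Ax-b\|$ over a box by alternating first order steps with projections. It includes the Lawson--Hanson algorithm for nonnegative least squares. For problems without upper bounds, its number of iterations is known to be polynomial in the dimensions and in the circuit imbalance measure $\kappa$.

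We improve these bounds by a factor of at least $n$, the number of variables, and prove bounds of the same type for arbitrary boxes. Our bound for the Lawson--Hanson algorithm does not involve $n$; on a network with $m$ nodes it is $O(m^3\log m)$. We also show that the quadratic dependence on $\kappa$ is optimal for this algorithm, whereas an accelerated update rule achieves a nearly linear dependence.
\end{abstract}

\section{Introduction}

This paper concerns the box-constrained least squares problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize } f(x):=\tfrac12\|Ax-b\|^2\quad\text{over}\quad \B(u):=\{x\in\R^N\mid \0\le x\le u\}.
\end{equation}
Here $A\in\R^{M\times N}$ is a nonzero matrix with $m$ rows, $n$ columns and rank $r$, $b\in\R^M$, and $u\in(0,\infty]^N$. This is a minimum-norm-point problem. If all upper bounds are infinite, it is the \emph{nonnegative least squares (NNLS)} problem; we call the general case \emph{capacitated}.

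The standard active set methods for \eqref{eq:P} are the Lawson--Hanson algorithm \cite{LH} for NNLS and its bounded-variable relatives \cite{Bjorck,SP}. Fujishige, Kitahara, and V\'egh \cite{FKV} placed such methods in their \emph{Update-and-Stabilize} framework. A major cycle of the framework makes one first order update, and then runs minor cycles until the iterate is optimal for its current set of tight bounds. Coordinate updates give the Lawson--Hanson algorithm; projected gradient updates performed better in many of the experiments of \cite{FKV}.

The main theorem of \cite{FKV} bounds the number of cycles needed for an exact NNLS solution, independently of $b$, in terms of the circuit imbalance measure $\kappa$ of $(A\mid -I_M)$. To our knowledge, it is still the best bound of this kind. The capacitated case was left open there, with only the general bound $3^n$.

We sharpen that theorem without changing the algorithm, and we settle the capacitated case for both update rules. Table~\ref{tab:bounds} gives the comparison, with $\nu\le\|A\|$ denoting the largest norm of a column. For NNLS we save a factor $n$ with projected gradient updates, and a factor of at least $n^2/m$ with coordinate updates. The total number of minor cycles improves by the same factors.

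\begin{table}[htb]
\centering
\begin{tabular}{llll}
\hline
Problem & Update & \cite[Theorems 3.1 and 4.1]{FKV} & Theorem~\ref{thm:main}\\
\hline
NNLS & proj.\ gradient & $nm^2\kappa^2\|A\|^2\log(n+\kappa)$ & $m^2\kappa^2\|A\|^2\log(n+\kappa)$\\
NNLS & coordinate & $n^2m^2\kappa^2\|A\|^2\log(n+\kappa)$ & $m^3\kappa^2\nu^2\log(m+\kappa)$\\
capacitated & proj.\ gradient & $3^n$ & $nm\kappa^2\|A\|^2\log(n+\kappa)$\\
capacitated & coordinate & $3^n$ & $n^2m^2\kappa^2\nu^2\log(n+\kappa)$\\
\hline
\end{tabular}
\caption{Major cycles, up to constant factors, for $r=m$ and a cycle-free centroid mapping.}
\label{tab:bounds}
\end{table}

Theorem~\ref{thm:main} is stronger than the table in two respects. It uses a condition number $1/\delta\le\sqrt m\,\kappa$ that can be arbitrarily smaller than $\kappa$. Also, if the optimal solution is unique, it needs neither the logarithms nor the cycle-free assumption.

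Two further results address the exponent of $\kappa$. The Lawson--Hanson algorithm admits no bound of the form $\mathrm{poly}(n,\|A\|)\cdot\kappa^{2-\varepsilon}$ (Theorem~\ref{thm:lower}). On the other hand, given an estimate of the condition number, an accelerated update rule solves NNLS in $O(m\log(n+\kappa))$ major cycles, whose updates evaluate $O(m^2\kappa\|A\|\log(n+\kappa))$ gradients in total (Theorem~\ref{thm:acc}).

\paragraph{Overview of the analysis}
The proof in \cite{FKV} multiplies the worst-case time for halving the optimality gap by a bound on the number of halvings. We show that the worst-case rate cannot persist for so long.

At the end of a major cycle, the gradient vanishes on the free variables. The progress of the next update therefore depends only on how far the \emph{tight} variables must move to reach optimality. Let $x^*$ be the final output, and consider a variable $i$ that is currently zero. While the square root of the gap is far above $x^*(i)$, this variable has little distance to travel. Once it is far below $x^*(i)$, proximity prevents the variable from being zero at all. Each variable thus slows the algorithm within one range of scales, and we integrate its effect over that range. For NNLS it suffices to do so for the variables in one basis.

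Upper bounds add two difficulties. A variable at the wrong bound can contribute to the gap linearly, which creates another scale for that variable. Moreover, a coordinate update may stop at the opposite bound after arbitrarily little progress. We show that $n+1$ such updates in a row still gain as much as is guaranteed for one unobstructed update.

\paragraph{Proximity arguments and amortization}
Exact termination via proximity goes back to Tardos \cite{Tardos}. We take from \cite{FKV} the argument that cycle-free steps and linear convergence keep all later iterates near the current one. That only the part of a comparison solution outside the current support matters is known from the analysis of fully corrective greedy methods by Shalev-Shwartz, Srebro, and Zhang \cite{SSZ}. Charging iterations to the scales of individual variables has precedents for network flows \cite{Orlin,RG} and for orthogonal matching pursuit \cite{Zhang}. Measuring progress by the rank of the large variables appears in work on circuit augmentation \cite{DKNV}. Our condition number is an unnormalized form of the $\delta$-distance of Brunsch and R\"oglin \cite{BR}.

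\subsection{Further related work}
Linear convergence is known for gradient methods on \eqref{eq:P} \cite{NNG}, for Wolfe's algorithm \cite{LJ}, and for nonnegative matching pursuit \cite{LTRJ}. These results count iterations to a prescribed accuracy. Steps between opposite bounds also arise in greedy coordinate descent, where they are called cross steps \cite{KKSJ}.

Disser and Mosis \cite{DM} proved exponential lower bounds for Wolfe's algorithm with the linopt rule and for the Lawson--Hanson algorithm, by simulating simplex pivots with a quadratic penalty. Our lower bound also uses a penalty, applied to a counter in the style of Klee and Minty \cite{KM}. Its purpose is to determine the exponent of $\kappa$, which requires a polynomially bounded penalty and a run of length nearly $\kappa^2$.

Other algorithms have a much milder dependence on the matrix. For example, Cui, Li, and Miao \cite{CLM} solve separable convex quadratic programs with a number of operations polynomial in the dimensions and the encoding length of the constraint matrix. Our results concern the iteration counts of the active set methods above, and not the best complexity attainable for \eqref{eq:P}.

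\section{Preliminaries}

\paragraph{Notation}
We write $A^j$ for a column of $A$ and $A^J$ for the columns indexed by $J$. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. Unmarked norms are Euclidean for vectors and spectral for matrices. Numbered references to \cite{FKV} follow its arXiv version.

\subsection{Circuits and condition numbers}
The \emph{elementary vectors} of a subspace are its nonzero vectors of minimal support. Its \emph{circuit imbalance measure} is the largest absolute ratio of two nonzero entries of an elementary vector. For the kernel of a nonzero integer matrix, this is at most the largest absolute subdeterminant \cite{ENV}. Let $\kappa$ be the circuit imbalance measure of $\cX_A:=\ker(A\mid -I_M)$, and set
\[
\nu:=\max_{j\in N}\|A^j\|,\qquad
\delta:=\min\{\dist(A^j,\spn A^J)\mid j\in N,\ J\subseteq N,\ A^j\notin\spn A^J\}.
\]
Thus $\delta\le\nu\le\|A\|\le\sqrt n\,\nu$.

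A vector $h$ \emph{conforms} to $v$ if each nonzero $h(i)$ satisfies $h(i)v(i)>0$. We write $h\sqsubseteq v$ if each $h(i)$ lies between $0$ and $v(i)$. We call $v$ \emph{cycle-free} if no nonzero vector of $\ker(A)$ conforms to it.\footnote{This is equivalent to the definition in \cite{FKV}. An inner vector of a path-circuit decomposition is a conforming kernel vector. Conversely, if a nonzero conforming kernel vector exists, take an elementary one, subtract its largest multiple $h\sqsubseteq v$, and decompose $v-h$. This gives a decomposition of $v$ with an inner vector.}

\begin{lemma}\label{lem:cf}
\begin{enumerate}[label=(\alph*),nosep]
\item For every $v\in\R^N$ there is a cycle-free $v'\sqsubseteq v$ with $Av'=Av$.
\item If $v$ is cycle-free, then $\|v\|_\infty\le\|Av\|/\delta$ and $\|v\|_1\le r\|Av\|/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose $v'\sqsubseteq v$ of minimum norm subject to $Av'=Av$. Subtracting a small multiple of a nonzero conforming kernel vector would reduce its norm.

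For (b), consider the polyhedron of all $w$ that conform to $v$ and satisfy $Aw=Av$. It has no recession direction, so $v$ is a convex combination of its vertices. A vertex $w$ is supported on linearly independent columns. Hence it has at most $r$ nonzero entries, and each satisfies $\delta|w(j)|\le\|Aw\|$.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $1/\delta\le\sqrt m\,\kappa$ and $\nu\le\sqrt m\,\kappa$.
\end{lemma}
\begin{proof}
Choose $j,J$ attaining $\delta$, with $A^J$ linearly independent. Some $v$ supported on $J\cup\{j\}$ has $v(j)=1$ and $\|Av\|=\delta$. It is cycle-free, as these columns are independent. By \cite[Lemma 2.3]{FKV}, cycle-free vectors satisfy $\|v\|_\infty\le\kappa\|Av\|_1$. This gives $1\le\kappa\sqrt m\,\delta$. For the second claim, let $\mathbf e_j$ be the $j$th unit vector. Then $(\mathbf e_j,A^j)$ is elementary in $\cX_A$, so all entries of $A$ are at most $\kappa$ in absolute value.
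\end{proof}

\begin{example}\label{ex:net}
The incidence matrix of a digraph on $m$ nodes has $\kappa=1$ and $\nu=\sqrt2$, so $\nu^2/\delta^2\le2m$. The matrix $\left(\begin{smallmatrix}1&\varepsilon\\0&1\end{smallmatrix}\right)$ has $\kappa\ge1/\varepsilon$, while $\delta\to1$ as $\varepsilon\to0$.
\end{example}

\subsection{Optimal solutions and the optimality gap}
Let $p^*$ be the optimum value, and define
\[
g^x:=A^\top(Ax-b),\qquad \eta(x):=f(x)-p^*,\qquad \rho(x):=\sqrt{2\eta(x)}.
\]
All optimal solutions $x^*$ have the same image $b^*:=Ax^*$, and hence the same gradient $g^*$. The optimality conditions say that $g^*(i)>0$ implies $x^*(i)=0$, and $g^*(i)<0$ implies $x^*(i)=u(i)<\infty$. Thus, for $x\in\B(u)$, every term on the right of
\begin{equation}\label{eq:gap}
\eta(x)=\tfrac12\|Ax-b^*\|^2+\sum_{i\in N}g^*(i)\,(x(i)-x^*(i))
\end{equation}
is nonnegative. In particular,
\begin{equation}\label{eq:res}
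\|Ax-b^*\|\le\rho(x).
\end{equation}

\subsection{Centroids and stable points}
For $x\in\B(u)$, let $I_0(x)$ and $I_1(x)$ be the sets of variables at their lower and upper bounds. The variables in $I(x):=I_0(x)\cup I_1(x)$ are \emph{tight}, and those in $J(x):=N\setminus I(x)$ are \emph{free}.

A \emph{centroid mapping} $\Psi$ assigns to each $x\in\B(u)$ a minimizer of $f$ over $\{y\in\R^N\mid y_{I(x)}=x_{I(x)}\}$, such that $\Psi(\Psi(x))=\Psi(x)$ whenever $\Psi(x)\in\B(u)$. It is \emph{cycle-free} if every difference $\Psi(x)-x$ is. Choosing the minimizer nearest to $x$ in a diagonally weighted Euclidean norm has this property \cite[Lemma 2.9]{FKV}. A point is \emph{stable} if $\Psi(x)=x$. At a stable point, $g^x$ vanishes on $J(x)$.

\section{The Update-and-Stabilize Framework}\label{sec:alg}

We recall the algorithm of \cite{FKV}. It starts at a stable point $x^0$, such as $\0$. While $x^k$ is not optimal, it performs the following \emph{major cycle}.
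\begin{enumerate}
\item \emph{Update.} Move from $x^k$ to a point $x\in\B(u)$ of smaller objective value.
\item \emph{Stabilize.} While $\Psi(x)\neq x$, perform a \emph{minor cycle}: move $x$ along the segment towards $\Psi(x)$ as far as $\B(u)$ allows. Call the final point $x^{k+1}$.
\end{enumerate}
A minor cycle changes only free variables and does not increase $f$. It either reaches a stable point or makes a further variable tight. Stabilizing $x$ therefore takes at most $|J(x)|\le n$ minor cycles; an arbitrary starting point can be stabilized in the same way.

The pair $(I_0,I_1)$ determines the objective value of a stable point, so the run is finite. We denote its number of major cycles by $T$, and write $\eta_k:=\eta(x^k)$ and $\rho_k:=\rho(x^k)$.

\subsection{The update rules}
Let $x$ be stable and not optimal, let $g=g^x$, and let $y$ be the updated point.

\paragraph{Projected gradient updates}
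Let $\Pi$ be the projection onto $\B(u)$. We allow $y=\Pi(x-\lambda g)$ for any $\lambda>0$ that gives an objective value at least as good as $\lambda=1/\|A\|^2$. This includes the exact line search used for NNLS in \cite{FKV}. The point $\Pi(x-g/\|A\|^2)$ minimizes the upper estimate $f(x)+\pr{g}{w-x}+\frac12\|A\|^2\|w-x\|^2$ of $f(w)$ over $w\in\B(u)$. Hence
\begin{equation}\label{eq:pg}
f(y)\le f(x)+\pr{g}{h}+\tfrac12\|A\|^2\|h\|^2\qquad\text{whenever }x+h\in\B(u).
\end{equation}

\paragraph{Coordinate updates}
The \emph{violation} of a tight variable $i$ is $-g(i)$ if $i\in I_0(x)$, and $g(i)$ if $i\in I_1(x)$. Let $\gamma(x)>0$ be the largest violation. The update selects a variable $j$ attaining it, and minimizes $f$ over that variable in $[0,u(j)]$. If $\gamma(x)/\|A^j\|^2\le u(j)$, as always holds for NNLS, then
\begin{equation}\label{eq:coord}
f(x)-f(y)=\frac{\gamma(x)^2}{2\|A^j\|^2}\ge\frac{\gamma(x)^2}{2\nu^2}.
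\end{equation}
Otherwise $j$ moves to its opposite bound, and we call the update a \emph{flip}.

The residual $Ax-b$ is orthogonal to $A^{J(x)}$ but not to $A^j$. Consequently, starting from $\0$, the columns of the free variables remain linearly independent \cite[Lemma 3.3]{FKV}.

\medskip
For both rules, $y-x$ is cycle-free \cite[Lemma 3.6]{FKV}. Indeed, it conforms to $-g$, and $g$ is orthogonal to $\ker(A)$.

\section{Analysis}

The following is our main result. Its proof is completed in Section~\ref{sec:overall}.

\begin{theorem}\label{thm:main}
With a cycle-free centroid mapping, the algorithm finds an optimal solution of \eqref{eq:P} within the following numbers of major cycles:
\begin{enumerate}[label=(\roman*)]
\item $O\big(r\,(\|A\|/\delta)^2\log(n+\nu/\delta)\big)$ for NNLS with projected gradient updates;
\item $O\big(r^2(\nu/\delta)^2\log(r+\nu/\delta)\big)$ for NNLS with coordinate updates, starting from $\0$;
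\item $O\big(n\,(\|A\|/\delta)^2\log(n+\nu/\delta)\big)$ for arbitrary $u$ with projected gradient updates;
\item $O\big(n^2r\,(\nu/\delta)^2\log(n+\nu/\delta)\big)$ for arbitrary $u$ with coordinate updates.
\end{enumerate}
If the optimal solution is unique, these bounds hold without the logarithmic factors, and for every centroid mapping. The total number of minor cycles obeys the same bounds in (ii) and (iv), and $n$ times the bounds in (i) and (iii).
\end{theorem}

Lemma~\ref{lem:kappa} turns these bounds into those of Table~\ref{tab:bounds}. For networks, Example~\ref{ex:net} gives $O(m^3\log m)$ in case (ii).

\subsection{Corrections at stable points}

\begin{definition}
Let $x$ be stable and $I=I(x)$. A \emph{correction} at $x$ is a vector $v\in\R^N$ with $A(x+v)=b^*$ and $x+v_I\in\B(u)$. Let $\mu(x)$ be the minimum of $\|v_I\|_1$ over all corrections.
\end{definition}

Thus the free variables may move at no cost, even beyond their bounds. The vector $x^*-x$ is a correction for every optimal $x^*$, and the minimum is attained because it is given by a linear program. If $v$ is a correction, so is the vector $v'$ from Lemma~\ref{lem:cf}(a).

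\begin{lemma}\label{lem:corr}
Let $x$ be stable and not optimal. There is a correction $v$ such that $h:=v_{I(x)}$ satisfies
\[
\|h\|_1=\mu(x)\le r\rho(x)/\delta,\qquad \|h\|_\infty\le\rho(x)/\delta,\qquad \pr{g^x}{h}\le-\eta(x).
\]
Moreover, $\gamma(x)\mu(x)\ge\eta(x)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cf}(a), a minimizing correction $v$ can be chosen cycle-free. The norm bounds follow from Lemma~\ref{lem:cf}(b) and \eqref{eq:res}. Stability and convexity give
\[
\pr{g^x}{h}=\pr{g^x}{v}\le f(x+v)-f(x)=-\eta(x).
\]
Finally, $h$ is nonnegative on $I_0(x)$ and nonpositive on $I_1(x)$, so $-\pr{g^x}{h}\le\gamma(x)\|h\|_1$.
\end{proof}

We also need a lower bound on $\mu(x)$. Let $\cS_0$ be the multiset of the numbers $\sqrt{2|g^*(i)|u(i)}$ over all $i$ with $g^*(i)\ne0$ and $u(i)<\infty$. It is empty for NNLS.

\begin{lemma}\label{lem:mu-lower}
Every stable point $x$ satisfies
\[
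\rho(x)\le\nu\mu(x)+\sum_{\beta\in\cS_0:\ \beta\le\rho(x)}\beta.
\]
In particular, $\mu(x)\ge\rho(x)/\nu$ for NNLS.
\end{lemma}
\begin{proof}
Let $v$ be a minimizing correction and $h=v_{I(x)}$. The point $x+v-h$ agrees with $x$ on $I(x)$, and its image is $b^*-Ah$. By stability,
\[
f(x)\le f(x+v-h)=p^*-\pr{g^*}{h}+\tfrac12\|Ah\|^2.
\]
Therefore $\rho(x)^2\le\nu^2\mu(x)^2-2\pr{g^*}{h}$.

Let $x^*$ be optimal, and suppose $g^*(i)h(i)<0$. If $h(i)>0$, then $x(i)=0$ and $x^*(i)=u(i)$. If $h(i)<0$, then $x(i)=u(i)$ and $x^*(i)=0$. In both cases $u(i)$ is finite, and \eqref{eq:gap} gives
\[
-2g^*(i)h(i)\le2|g^*(i)|u(i)=2g^*(i)(x(i)-x^*(i))\le\rho(x)^2.
\]
Hence $\rho(x)^2\le\nu^2\mu(x)^2+\sum_{\beta\in\cS_0:\,\beta\le\rho(x)}\beta^2$, which implies the claim.
\end{proof}

\subsection{Geometric convergence at a variable rate}

We first bound the progress made by a sequence of flips.

\begin{lemma}\label{lem:flip}
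Suppose coordinate updates are used, $k+n+1\le T$, and $\gamma(x^l)\ge\gamma>0$ for $k\le l\le k+n$. Then $\eta_k-\eta_{k+n+1}\ge\gamma^2/(2\nu^2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:coord}, we may assume that all $n+1$ updates are flips. Suppose the update at $x^l$ flips $j$ and yields $y$. Since $\|A^j\|^2u(j)<\gamma(x^l)$,
\[
\eta_l-\eta_{l+1}\ge\gamma(x^l)u(j)-\tfrac12\|A^j\|^2u(j)^2\ge\tfrac12\gamma u(j).
\]
The points $y$ and $x^{l+1}$ differ only on $J(y)=J(x^l)$, where the gradient at $x^l$ vanishes. Thus the expansions of $f(y)$ and $f(x^{l+1})$ around $x^l$ have the same linear term. Since $f(x^{l+1})\le f(y)$, comparing the quadratic terms gives
\begin{equation}\label{eq:flip}
\|A(x^{l+1}-x^l)\|\le\|A(y-x^l)\|\le\nu u(j)\le\frac{2\nu}{\gamma}(\eta_l-\eta_{l+1}).
\end{equation}

Some variable $j$ is selected twice. Let $l<l'$ be two consecutive selections of it. Then $j$ is at opposite bounds in $x^l$ and $x^{l'}$. The two gradients have opposite signs in coordinate $j$, each with absolute value at least $\gamma$. Summing \eqref{eq:flip}, we get
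\[
2\gamma\le|\pr{A^j}{A(x^{l'}-x^l)}|\le\frac{2\nu^2}{\gamma}(\eta_l-\eta_{l'}).\qedhere
\]
\end{proof}

\begin{definition}
A nondecreasing function $\Phi:(0,\infty)\to[0,\infty)$ is a \emph{majorant} of the run if
\[
\Phi(\rho_k)\ge\delta\cdot\max\{\mu(x^k),\ \rho_k/\nu\}\qquad\text{for all }k<T.
\]
\end{definition}

By Lemma~\ref{lem:corr}, $\Phi(t)=rt$ is always a majorant. We will apply the next theorem twice: with this majorant to obtain proximity, and then with a better majorant derived from proximity. Define
\[
(p,C):=\begin{cases}
(1,\ 4\|A\|^2/\delta^2)&\text{for projected gradient updates},\\
(1,\ 4r\nu^2/\delta^2)&\text{for coordinate updates on NNLS instances},\\
(n+1,\ 16r\nu^2/\delta^2)&\text{for coordinate updates on other instances}.
\end{cases}
\]

\begin{theorem}\label{thm:rate}
Let $\Phi$ be a majorant, let $k+p\le T$, and put $\omega:=\Phi(\rho_k)/\rho_k$. Then
\[
\eta_{k+p}\le\Big(1-\frac1{C\omega}\Big)\eta_k.
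\]
\end{theorem}
\begin{proof}
Since $\omega\ge\delta/\nu$, we have $C\omega\ge4$ in all three cases.

For projected gradient updates, take $h$ from Lemma~\ref{lem:corr} at $x^k$. Then $\|h\|^2\le\|h\|_\infty\|h\|_1\le2\eta_k\omega/\delta^2$. For $t:=2/(C\omega)\le1$, the point $x^k+th$ is feasible, so \eqref{eq:pg} yields
\[
\eta_{k+1}\le\eta_k-t\eta_k+\frac{t^2C\omega}{4}\eta_k=\Big(1-\frac1{C\omega}\Big)\eta_k.
\]

For coordinate updates, let $k\le l<T$. As $\Phi$ is nondecreasing, $\delta\mu(x^l)$ is at most both $\Phi(\rho_k)$ and $r\rho_k$. Thus $\mu(x^l)^2\le2r\eta_k\omega/\delta^2$, and Lemma~\ref{lem:corr} gives
\begin{equation}\label{eq:gamma}
\gamma(x^l)^2\ge\frac{\delta^2\eta_l^2}{2r\omega\eta_k}.
\end{equation}
For NNLS, take $l=k$ and use \eqref{eq:coord}. In the remaining case, we may assume $\eta_{k+n+1}\ge\eta_k/2$, since $C\omega\ge4$. Then \eqref{eq:gamma} lets us apply Lemma~\ref{lem:flip} with $\gamma^2=\delta^2\eta_k/(8r\omega)$.
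\end{proof}

\subsection{Proximity bounds}

Let $x^*:=x^T$ be the output. We say that the run is \emph{$R$-proximal}, for $R\ge1$, if
\[
\|x^k-x^*\|_\infty\le R\rho_k/\delta\qquad\text{for all }k<T.
\]
Only $\log R$ will enter the final bounds, so a crude version of the argument in \cite[Section 4.3]{FKV} suffices.

\begin{lemma}\label{lem:prox}
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Psi$ is cycle-free and each major cycle has at most $s$ minor cycles, then the run is $R$-proximal for $R=4(s+1)p\lceil2Cr\rceil$.
\item If the optimal solution is unique, then the run is $1$-proximal for every $\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\tau=p\lceil2Cr\rceil$. Theorem~\ref{thm:rate} with $\Phi(t)=rt$ gives $\rho_{k+\tau}\le\rho_k/2$ whenever $k+\tau\le T$. Hence $\sum_{l\ge k}\rho_l\le2\tau\rho_k$.

The major cycle starting at $x^l$ consists of at most $s+1$ cycle-free steps. By \eqref{eq:res}, each changes $Ax$ by at most $2\rho_l$. Lemma~\ref{lem:cf}(b) gives $\|x^{l+1}-x^l\|_\infty\le2(s+1)\rho_l/\delta$. Now sum over $l\ge k$.

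(b) Apply Lemma~\ref{lem:cf}(a) to $x^*-x^k$. The resulting point $x^k+v'$ is optimal, so it equals $x^*$. Thus $x^*-x^k$ is cycle-free, and Lemma~\ref{lem:cf}(b) and \eqref{eq:res} apply.
\end{proof}

For a finite multiset $\cS$ of positive numbers and $R\ge1$, define the nondecreasing function
\[
\Phi_{\cS,R}(t):=\sum_{\beta\in\cS:\ \beta\le Rt}\min\{t,\beta\}.
\]
We think of $\cS$ as the scales at which progress can be slow. The next lemma does not depend on the update rule.

\begin{lemma}\label{lem:scales}
An $R$-proximal run has majorants $\Phi_{\cS,R'}$ with the following parameters:
\begin{enumerate}[label=(\alph*),nosep]
\item $|\cS|\le3n$ and $R'=R$, for arbitrary $u$;
\item $|\cS|=|\supp(x^*)|$ and $R'=R$, for NNLS;
\item $|\cS|\le2r$ and $R'=2nR\nu/\delta$, for NNLS.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $k<T$, and write $x=x^k$, $\rho=\rho_k$ and $I=I(x)$. The multisets constructed below do not depend on $k$.

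Let $\cS_1$ consist of the positive finite numbers among $\delta x^*(i)$ and $\delta(u(i)-x^*(i))$, $i\in N$. Take a cycle-free correction $v\sqsubseteq x^*-x$. For $i\in I$, the number $\beta=\delta|x^*(i)-x(i)|$ is either zero or one of the members of $\cS_1$ associated with $i$. Proximality gives $\beta\le R\rho$. By Lemma~\ref{lem:cf}(b) and \eqref{eq:res}, $\delta|v(i)|\le\min\{\rho,\beta\}$. Summing over $I$,
\[
\delta\mu(x)\le\Phi_{\cS_1,R}(\rho).
\]
Lemma~\ref{lem:mu-lower} and $\delta\le\nu$ then give $\delta\rho/\nu\le\Phi_{\cS_1,R}(\rho)+\Phi_{\cS_0,R}(\rho)$. Taking the disjoint union of $\cS_0$ and $\cS_1$ proves (a) and (b).

For (c), scan $\supp(x^*)$ in nonincreasing order of $x^*(i)$, and greedily select a maximal set $G$ of linearly independent columns. Let $\cS$ contain two copies of $2n\nu x^*(i)$ for each $i\in G$. Partition $N$ into
\[
N_1=\Big\{i\ \Big|\ x^*(i)>\frac{R\rho}{\delta}\Big\},\qquad
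N_2=\Big\{i\ \Big|\ \frac{\rho}{2n\nu}\le x^*(i)\le\frac{R\rho}{\delta}\Big\},\qquad
N_3=\Big\{i\ \Big|\ x^*(i)<\frac{\rho}{2n\nu}\Big\}.
\]
Proximality gives $N_1\subseteq J(x)$. Both $N_1$ and $N_1\cup N_2$ are initial segments of the scanning order, so
\[
d:=\rk(A^{N_1\cup N_2})-\rk(A^{N_1})=|G\cap N_2|.
\]

Apply Carath\'eodory's theorem for cones to $Ax^*_{N_2}$ in the quotient space $\R^M/\spn A^{N_1}$. We obtain a vector $w$ with $Aw=b^*$ that equals $x^*$ on $N_3$, is nonnegative on $N_2$, and has at most $d$ nonzero entries in $N_2$. Its entries in $N_1$ are unrestricted. As $I\cap N_1=\emptyset$, the vector $w-x$ is a correction, and it equals $w$ on $I$. A cycle-free correction $v\sqsubseteq w-x$ has $\|v\|_\infty\le\rho/\delta$. Therefore
\[
\mu(x)\le\|v_I\|_1\le\frac{d\rho}{\delta}+\frac{\rho}{2\nu}\le\frac{d\rho}{\delta}+\frac{\mu(x)}2,
\]
where the last step is Lemma~\ref{lem:mu-lower}. Thus $\delta\rho/\nu\le\delta\mu(x)\le2d\rho$. Each $i\in G\cap N_2$ satisfies $\rho\le2n\nu x^*(i)\le R'\rho$, and so contributes $2\rho$ to $\Phi_{\cS,R'}(\rho)$. Hence $\Phi_{\cS,R'}(\rho)\ge2d\rho$.
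\end{proof}

\subsection{Overall convergence bounds}\label{sec:overall}

The next lemma bounds the total charge that the scales receive.

\begin{lemma}\label{lem:sum}
For every sequence $t_0>t_1>\dots>t_q\ge0$,
\[
\sum_{k=0}^{q-1}\Big(1-\frac{t_{k+1}^2}{t_k^2}\Big)\frac{\Phi_{\cS,R}(t_k)}{t_k}\le|\cS|\,(3+2\ln R).
\]
\end{lemma}
\begin{proof}
By additivity, assume $\cS=\{\beta\}$. Only indices with $t_k\ge\beta/R$ contribute, and the last of them contributes at most $1$. The function $\psi(t)=\min\{1/t,\beta/t^2\}$ is decreasing. Since $1-a^2\le2(1-a)$, every earlier index $k$ contributes at most
\[
2(t_k-t_{k+1})\psi(t_k)\le2\int_{t_{k+1}}^{t_k}\psi(t)\,dt.
\]
These intervals do not overlap and lie in $[\beta/R,\infty)$, where the integral of $\psi$ is $1+\ln R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi_{\cS,R'}$ be a majorant. Apply Lemma~\ref{lem:sum} to $t_k=\rho_{kp}$ for $0\le k\le\lfloor T/p\rfloor$. By Theorem~\ref{thm:rate}, every summand is at least $1/C$. Therefore
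\begin{equation}\label{eq:master}
\lfloor T/p\rfloor\le C\,|\cS|\,(3+2\ln R').
\end{equation}

Suppose $\Psi$ is cycle-free. Lemma~\ref{lem:prox}(a) with $s=n$ gives $\ln R=O(\log(n+\nu/\delta))$, because $\|A\|\le\sqrt n\,\nu$. Inserting Lemma~\ref{lem:scales}(c) into \eqref{eq:master} proves (i), and inserting Lemma~\ref{lem:scales}(a) proves (iii) and (iv). In case (ii), the free columns are always independent. Hence $|\supp(x^*)|\le r$, and we may take $s=r$, so that $\ln R=O(\log(r+\nu/\delta))$. Lemma~\ref{lem:scales}(b) now gives (ii).

If the optimal solution is unique, Lemma~\ref{lem:prox}(b) gives $R=1$. For NNLS, uniqueness also forces the columns in $\supp(x^*)$ to be independent. Parts (a) and (b) of Lemma~\ref{lem:scales} then give all four bounds without logarithms.

There are at most $nT$ minor cycles in total. A coordinate update frees at most one variable, while every minor cycle except the last of its major cycle makes a variable tight. With coordinate updates, the total is therefore at most $2T+|J(x^0)|$.
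\end{proof}

\begin{remark}\label{rem:textbook}
The algorithm as stated in \cite{LH} omits the line search: it declares $j$ free at value zero and starts the minor cycles at once. Bound (ii) holds for this version too. Its steps are supported on independent columns, so we only need to check that a whole major cycle gains at least $\gamma(x)^2/(2\nu^2)$.

Suppose a minor cycle starts with gradient $-\theta<0$ in coordinate $j$ and zero on the other free variables. The centroid then improves the objective by at least $\theta^2/(2\nu^2)$, and by convexity has a larger $j$th coordinate. Moving a fraction $\alpha$ of the way keeps the other free gradient entries zero, and replaces $\theta$ by $\theta'=(1-\alpha)\theta$. It realizes a fraction $1-(1-\alpha)^2$ of the improvement, hence at least $(\theta^2-\theta'^2)/(2\nu^2)$. These gains telescope from $\theta=\gamma(x)$ to $\theta=0$.
\end{remark}

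\subsection{Accelerated updates}

Lemma~\ref{lem:scales} can also be combined with restarted acceleration, whose linear convergence for \eqref{eq:P} is known from \cite{NNG}. We use the following guarantee for FISTA \cite[Theorem 4.4]{BT}. Let $\tilde f$ be convex with an $L$-Lipschitz gradient, and let $w$ minimize it over $\B(u)$. Starting from $x$, FISTA uses $q$ gradients and projections to find $y\in\B(u)$ with
\[
\tilde f(y)-\tilde f(w)\le2L\|x-w\|^2/(q+1)^2.
\]
The \emph{$q$-step accelerated update} at $x$ applies this method, with $L=2\|A\|^2$, to
\[
\tilde f(y):=f(y)+\frac{\|A\|^2}{2q^2}\|y-x\|^2.
\]

\begin{theorem}\label{thm:acc}
Let $q\ge5\sqrt r\,\|A\|/\delta$. With $q$-step accelerated updates and a cycle-free centroid mapping, the algorithm takes $O(r\log(n+q))$ major cycles for NNLS, and $O(n\log(n+q))$ for arbitrary $u$.
\end{theorem}
\begin{proof}
Let $x=x^k$. By Lemma~\ref{lem:cf} and \eqref{eq:res}, some optimal $\hat x$ has $\|\hat x-x\|^2\le2r\eta_k/\delta^2$. The minimizer $w$ of $\tilde f$ satisfies $\tilde f(w)\le\tilde f(\hat x)$, and hence $\|w-x\|\le\|\hat x-x\|$. Consequently,
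\[
\eta(y)+\frac{\|A\|^2}{2q^2}\|y-x\|^2=\tilde f(y)-p^*\le\Big(4+\frac12\Big)\frac{\|A\|^2}{q^2}\|\hat x-x\|^2\le\frac{\eta_k}2.
\]
Thus $\eta_{k+1}\le\eta_k/2$ and $\|y-x\|\le q\rho_k/\delta$. As in Lemma~\ref{lem:prox}, each subsequent minor cycle moves the point by at most $2\rho_k/\delta$ in the $\ell_\infty$ norm. Summing a geometric series shows that the run is $4(q+2n)$-proximal.

Take the majorant $\Phi_{\cS,R'}$ from Lemma~\ref{lem:scales}(c) for NNLS, and from part (a) otherwise. For every $k<T$ we have $\Phi_{\cS,R'}(\rho_k)\ge\delta\rho_k/\nu$. Hence some $\beta\in\cS$ satisfies
\[
\beta/R'\le\rho_k\le|\cS|\,\nu\beta/\delta.
\]
The gap halves in every major cycle and $\nu/\delta\le q$, so each $\beta$ serves $O(\log(n+q))$ indices $k$.
\end{proof}

For $r=m$, Lemma~\ref{lem:kappa} allows $q=\lceil5m\kappa\|A\|\rceil$, which gives the bounds stated in the introduction. Unlike the other two rules, this one requires an estimate of the condition number.

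\section{A Lower Bound for Coordinate Updates}

We now show that the exponent $2$ of the condition number in Theorem~\ref{thm:main}(ii) cannot be reduced.

\begin{theorem}\label{thm:lower}
There is an infinite family of rational NNLS instances with $r=m$ and $\|A\|=n^{O(1)}$ on which the algorithm with coordinate updates, started from $\0$ and with any tie-breaking, satisfies
\[
T\ge\kappa^2/n^{O(1)}\qquad\text{and}\qquad T\ge n^{\Omega(\log n)}.
\]
Hence, for every fixed $\varepsilon\in(0,2]$, neither $\mathrm{poly}(n,\|A\|)\,\kappa^{2-\varepsilon}$ nor $\mathrm{poly}(n)\,(\nu/\delta)^{2-\varepsilon}$ bounds the number of major cycles.
\end{theorem}

\subsection{The construction}
The instance is a counter with $d$ levels, in which each move on one level triggers $2K$ moves on the level below. Let $E$ be the disjoint union of levels $E_1,\dots,E_d$. Each level has $K$ elements of sign $\sigma(e)=1$ and $K$ of sign $\sigma(e)=-1$. Every $e\in E$ has a variable $\xi(e)$ and a slack variable $s(e)$, which we call \emph{partners}. Thus $n=4Kd$. Set
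\[
Q:=48K,\qquad W:=10n,\qquad c(e):=3\cdot8^\ell Q^{\ell-1}\quad(e\in E_\ell).
\]
With $Y_{d+1}:=1$ and $Z_0:=0$, define the affine functions
\[
Y_\ell:=\sum_{e\in E_\ell}\frac{\sigma(e)\xi(e)}{c(e)},\quad
Z_\ell:=\sum_{e\in E_\ell}\frac{\xi(e)}{2Kc(e)}\quad(1\le\ell\le d),\qquad
\pi_\ell:=3Y_{\ell+1}-Z_\ell-1\quad(0\le\ell\le d).
\]
The objective is
\[
f(\xi,s):=f_0(\xi)+\frac{W^2}2\sum_{e\in E}\big(\xi(e)+2s(e)-c(e)\big)^2,\qquad
f_0(\xi):=\frac12\sum_{\ell=0}^dQ^\ell\pi_\ell(\xi)^2.
\]
The matrix $A$ has one row for each square.

\begin{lemma}\label{lem:cond}
The matrix $A$ has full row rank, $\nu=2W$, and $\kappa\le520^{d+1}WQ^{d/2}$.
\end{lemma}
\begin{proof}
Put $a_\ell=8^{-\ell-1}Q^{-\ell/2}$. Reading off the coefficients gives $A=D_1UD_2$, where
\[
D_1=\diag(a_0,\dots,a_d,W,\dots,W),\qquad
U=\begin{pmatrix}U_0&0\\I&I\end{pmatrix},\qquad D_2=\diag(I,2I).
\]
The column of $U_0$ for $e\in E_\ell$ is $\sigma(e)\mathbf e_{\ell-1}-64\mathbf e_\ell$. Both signs occur on each level, so $U_0$ has rank $d+1$, and $A$ has full row rank. The slack columns of $A$ are the longest, with norm $2W$.

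By Hadamard's inequality, the subdeterminants of $U_0$ are at most $65^{d+1}$ in absolute value. Appending signed unit rows and columns preserves this bound. Hence it also bounds the circuit imbalance of $\ker(U\mid -I)$. Finally,
\[
(A\mid -I)=D_1\,(U\mid -I)\,\diag(D_2,D_1^{-1}).
\]
The column scaling changes ratios of entries in kernel vectors by a factor of at most $W/a_d=8^{d+1}WQ^{d/2}$.
\end{proof}

\subsection{The run of the algorithm}
For $e\in E_\ell$, differentiation gives
\begin{equation}\label{eq:force}
F_e(\xi):=-\frac{\partial f_0}{\partial\xi(e)}=8^{-\ell}\big(8\pi_\ell-\sigma(e)\pi_{\ell-1}\big).
\end{equation}
Since all entries of $c$ are at least $24$, a change of $0.06$ in the $\ell_1$ norm of the argument changes each $\pi_\ell$ by less than $0.01$. Therefore
\begin{equation}\label{eq:robust}
\|\xi-\xi'\|_1\le0.06\quad\Longrightarrow\quad 8^\ell|F_e(\xi)-F_e(\xi')|<0.1.
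\end{equation}

Call $S\subseteq E$ \emph{balanced} if $Y_\ell(c_S)\in\{0,1\}$ for all $\ell$. At $\xi=c_S$ we then have $\pi_\ell\in[1,2]$ if $Y_{\ell+1}=1$, and $\pi_\ell\in[-2,-1]$ if $Y_{\ell+1}=0$. We call level $\ell$ \emph{rising} in the first case and \emph{falling} in the second. By \eqref{eq:force},
\begin{equation}\label{eq:range}
8^\ell F_e(c_S)\in[6,18]\ \text{ on a rising level},\qquad
8^\ell F_e(c_S)\in[-18,-6]\ \text{ on a falling level}.
\end{equation}
An element is \emph{movable} if it lies outside $S$ on a rising level, or inside $S$ on a falling level.

Let $J_S$ consist of the variables $\xi(e)$ for $e\in S$ and $s(e)$ for $e\notin S$. Their columns are independent. Let $x^S$ be the minimizer of $f$ among all vectors supported on $J_S$, without sign constraints.

\begin{lemma}\label{lem:pert}
Let $S$ be balanced.
\begin{enumerate}[label=(\alph*),nosep]
\item The point $x^S=(\xi,s)$ is positive on $J_S$, and $\|\xi-c_S\|_1\le0.06$.
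\item Let $e\in E$, and let $(\xi,s)$ minimize $f$ among vectors supported on $J_S$ and the two variables of $e$. Then $F_e(\xi)=0$, $\xi(e)+2s(e)=c(e)$, and $\|(\xi-c_S)_{E\setminus\{e\}}\|_1\le0.06$. All variables in $J_S$ not belonging to $e$ are positive.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E'=E$ in (a) and $E'=E\setminus\{e\}$ in (b), and write $\Delta=(\xi-c_S)_{E'}$. A slack variable that may vary makes its penalty term zero. Hence $\xi$ minimizes $f_0(\xi)+\frac12W^2\|\Delta\|^2$ among vectors supported on $S$ in (a), and on $S\cup\{e\}$ in (b). This gives the two equations in (b).

In (a), let $\hat\xi=c_S$. In (b), obtain $\hat\xi$ from $c_S$ by adding $\theta c(e)$ to coordinate $e\in E_\ell$, with $\theta$ chosen so that $F_e(\hat\xi)=0$. This addition changes $8^\ell F_e$ by $-(3+4/K)\theta$, so $|\theta|\le6$ by \eqref{eq:range}. In both cases, all values $|\pi_i(\hat\xi)|$ are at most $20$, and so $\|F(\hat\xi)\|_\infty\le23$. Comparing $\xi$ with $\hat\xi$, and using convexity and $|E|=n/2$, we get
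\[
\frac{W^2}{n}\|\Delta\|_1^2\le\frac{W^2}2\|\Delta\|^2\le f_0(\hat\xi)-f_0(\xi)\le\pr{F(\hat\xi)}{\xi-\hat\xi}\le23\|\Delta\|_1.
\]
Thus $\|\Delta\|_1\le0.23/n\le0.06$. For $e'\in E'$, it follows that $\xi(e')>0$ if $e'\in S$; otherwise $s(e')=c(e')/2>0$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $S$ be balanced and have a movable element. Then $x^S$ is stable but not optimal, and the next major cycle ends at $x^{S'}$. Here $S'=S\triangle\{e\}$ is balanced, and $e$ is a movable element on the lowest level that has one.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pert}(a), $x^S=(\xi,s)$ is stable. For $e\notin S$, the penalty term of $e$ is zero, so the tight variable $\xi(e)$ has violation $F_e(\xi)$. For $e\in S$, stationarity in $\xi(e)$ shows that the tight variable $s(e)$ has violation $-2F_e(\xi)$.

By \eqref{eq:robust} and \eqref{eq:range}, exactly the movable elements give positive violations. On level $\ell$ these lie between $5.9\cdot8^{-\ell}$ and $36.2\cdot8^{-\ell}$. As $36.2/8<5.9$, the selected element $e$ lies on the lowest level $\ell$ with a movable element.

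On this level, the values $8^\ell F_e(c_S)$ for the two signs differ by $2|\pi_{\ell-1}|\ge2$, so their order is the same at $\xi$. If $Y_\ell(c_S)=0$, then $\pi_{\ell-1}<0$. The rule then prefers to add a positive element on a rising level, and to remove a negative one on a falling level. Such an element is available, since $S$ has equally many elements of both signs on this level. If $Y_\ell(c_S)=1$, the rule prefers to add a negative element or to remove a positive one. Again one is available, since the positive elements outnumber the negative ones by one. In all cases $Y_\ell$ switches between $0$ and $1$, so $S'$ is balanced.

After the update, the free set is $J_S\cup J_{S'}$. Its centroid $w=(\xi',s')$ is described by Lemma~\ref{lem:pert}(b). Since $f(w)<f(x^S)$, convexity shows that the entering variable is positive in $w$. We claim that its partner is negative. Otherwise $0\le\xi'(e)\le c(e)$, so $\xi'$ is within $\ell_1$-distance $0.06$ of the segment from $c_S$ to $c_{S'}$. Level $\ell$ has the same direction for $S$ and $S'$, and $F_e$ is affine. Hence \eqref{eq:range} gives $8^\ell|F_e|\ge6$ on the whole segment. By \eqref{eq:robust}, this contradicts $F_e(\xi')=0$.

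The first minor cycle therefore makes exactly the partner tight, leaving the free set $J_{S'}$. Its centroid $x^{S'}$ is feasible by Lemma~\ref{lem:pert}(a), and the major cycle ends there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a point with $\xi=\0$ and each $s(e)\in\{0,c(e)/2\}$; such a point is stable. If $s(e)=0$, its violation is $2W^2c(e)$, and that of its partner is $W^2c(e)+F_e(\0)$. If $s(e)>0$, its partner has violation $F_e(\0)$. Since $|F_e(\0)|<3$, the first $|E|$ major cycles set the slack variables to $c/2$ one at a time. They end at $x^\emptyset$.

The empty set is balanced, so Lemma~\ref{lem:move} governs the run for as long as a movable element exists. Level $d$ is always rising and makes $2K$ moves. Whenever a level $\ell\ge2$ moves, level $\ell-1$ has no movable element: it is full and rising, or empty and falling. The move switches $Y_\ell$ and reverses this direction. Level $\ell-1$ then makes $2K$ moves before any higher level moves or the algorithm stops. By induction, $T\ge(2K)^d$.

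Choose $K=3\cdot4^d$. Then $Q$ is a perfect square, so the data are rational. We have $n=12d\cdot4^d$ and $T\ge4^{d^2}=n^{\Omega(\log n)}$. Lemma~\ref{lem:cond} gives $\|A\|\le20n^{3/2}$ and
\[
\kappa^2\le520^{2d+2}\,24^d\,W^2(2K)^d\le n^{O(1)}T.
\]
Lemma~\ref{lem:kappa} also gives $\nu/\delta\le n^{O(1)}\kappa$. Either of the excluded bounds would thus imply $T\le n^{O(1)}T^{1-\varepsilon/2}$, which is impossible since $T$ is superpolynomial in $n$.
\end{proof}

The proof also applies to the version in Remark~\ref{rem:textbook}. There the first minor cycle starts at $x^S$, but it has the same centroid and makes the same variable tight.

\section{Concluding Remarks}

Charging slow iterations to the scales of the output improves both NNLS bounds of \cite{FKV}, and extends them to capacitated problems. For the Lawson--Hanson algorithm, the resulting exponent of the condition number is optimal.

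We do not know whether the powers of $r$ and $n$ in Theorem~\ref{thm:main} are tight. A concrete case is the $O(m^3\log m)$ bound for networks. Our lower bound concerns coordinate updates only, and we have not analyzed Frank--Wolfe updates.

When the optimum is not unique, the iterates may drift along $\ker(A)$. Controlling this drift costs a logarithmic factor in Theorem~\ref{thm:main}, and it is the only use of the cycle-free assumption. It would be interesting to remove either of them in general.

\end{document}
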